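# The Cost of Compact Topics: Regularized Latent Semantic Indexing Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

Regularized Latent Semantic Indexing (RLSI) replaces the orthogonality constraint of LSI with an $\ell_1$ penalty on topics. This makes each learning iteration easy to parallelize, but leaves open whether a good model can be found efficiently. In this paper we prove that it cannot, under established hardness conjectures. Under the planted sparse vector conjecture, we give random collections that a model with $K$ topics explains almost perfectly, but on which no polynomial-time algorithm does appreciably better than the model with no topics. Hence RLSI cannot be approximated within $K^{1/11-\varepsilon}$. A polynomial gap remains even if the algorithm may use $K^{2-\varepsilon}$ topics, or $M^{1-\varepsilon}$ topics for a vocabulary of size $M$. The same holds for $\ell_1$ sparse coding. Under Gap-ETH, we also rule out ratio $K^{o(1)}$ on matrices of term counts for all three regularization strategies that contain an $\ell_1$ norm. If a ridge penalty on topics is added, this bound holds with no limit on the number of topics.

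Categories and Subject Descriptors: H.3 [**Information Storage and Retrieval**]: Content Analysis and Indexing; F.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Topic Modeling, Regularization, Sparse Coding, Hardness of Approximation

## 1. INTRODUCTION

Topic modeling approximates a term-document matrix by the product of a term-topic matrix and a topic-document matrix. Wang et al. [2013] proposed RLSI as a way of doing this at web scale. Its updates split into many independent regression problems. In their experiments, the topics were readable whenever an $\ell_1$ norm was placed on at least one factor.

Cheap iterations are only one part of scalability. One also needs to reach a good model. For LSI, the singular value decomposition (SVD) gives the global optimum. For RLSI no comparable guarantee is known. One might hope that a better algorithm comes close to the optimum, or that extra topics make up for imperfect optimization.

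In this work we rule out both hopes. Extra topics are the main difficulty. Once the number of topics exceeds the rank of the data, the topics need not lie in its column space, and they may cancel one another. Hardness of finding a sparse vector in that space therefore does not settle the question.

Our contributions are as follows. 1) We prove polynomial-factor inapproximability of RLSI and sparse coding on random collections. The algorithm may use nearly as many topics as there are terms, with no restriction on their conditioning. 2) We prove almost-polynomial inapproximability from worst-case assumptions, for exactly the three strategies that produced readable topics. As far as we know, these are the first super-constant lower bounds on the approximation ratio for these objectives.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 state the results for random and worst-case collections. Section 6 discusses their scope and Section 7 concludes. The proofs are in the Appendix.

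## 2. RELATED WORK

### 2.1. Sparse Coding

With terms regarded as signals, RLSI is a penalized form of sparse coding [Olshausen and Field 1997]. For random sparse data with enough signals, the $\ell_1$ criterion is locally correct [Gribonval and Schnass 2010], and efficient recovery algorithms exist [Spielman et al. 2012; Sun et al. 2017].

Tillmann [2015] proved hardness within $2^{\log^{1-\varepsilon}n}$ for dictionary learning when sparsity is measured by counting nonzero entries. That result does not cover the $\ell_1$ objective. Bhaskara and Tai [2019] gave an algorithm for arbitrary data having $k$-sparse codes of bounded norm. At fixed accuracy it uses sparsity $O(k^2)$ and $O(k^2)$ times more atoms. They also gave evidence that its main subroutine is hard. Auddy and Yuan [2025] showed that low-degree estimators for independent component analysis need quadratically many samples. Their lower bound concerns estimating the components, whereas ours concerns any factorization of low cost.

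### 2.2. Sparse Vectors in Subspaces

Hopkins et al. [2016] and Mao and Wein [2025] studied a single sparse vector planted in a random subspace. For worst-case subspaces, Barak et al. [2012] proved ETH-hardness of the $2\to4$ norm within $2^{\log^{1/2-\varepsilon}n}$. Bhattiprolu [2026] proved hardness of $\ell_1$-$\ell_2$ distortion within $2^{\log^{1-\varepsilon}n}$, assuming only that NP has no randomized quasi-polynomial algorithms. These problems ask for one sparse vector. A large gap for RLSI requires sparse vectors that explain almost all of the data.

Several of our ideas have precedents. Hiding one planted object among self-generated copies was used for cliques by Kothari et al. [2023]. Lemma A.1 balances concentration against a parameter count, as in Bubeck and Sellke [2021]. Encoding assignments in signs and testing purity come from quantum proof systems [Aaronson et al. 2009; Harrow and Montanaro 2013]. The trade-off between instance size and gap follows Manurangsi [2017].

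## 3. SCALABILITY OF RLSI

Let $D\in\mathbb R^{M\times N}$ be a term-document matrix. We write $u_k$ for the $k$th column of $U$ and $v_k$ for the $k$th **row** of $V$. The norm $\|\cdot\|_1$ is entrywise and $|\cdot|$ is Euclidean. RLSI minimizes

$$F(U,V)=\|D-UV\|_F^2+\lambda_1\|U\|_1+\lambda_2\|V\|_F^2. \tag{1}$$

This is the strategy U$\ell_1$-V$\ell_2$. The other three strategies use the other choices of these two penalties. *Sparse coding* drops the last term and requires $|v_k|\le1$. The *empty model* $U=V=0$ has cost $\|D\|_F^2$.

The input consists of $D$, the weights, and a number $K$. Let $\mathrm{OPT}_K$ be the optimum with $K$ topics. An algorithm has *ratio* $r$ if it returns a model of cost at most $r\cdot\mathrm{OPT}_K$, with probability at least $2/3$ if it is randomized. It uses at most $K$ topics unless we allow it more. The benchmark is always $\mathrm{OPT}_K$.

## 4. RANDOM COLLECTIONS

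### 4.1. Formulation

A *sparse column* has independent entries, each equal to $0$ with probability $1-\rho$ and distributed as $\mathcal N(0,1/\rho)$ otherwise. Fix constants $a>0$ and $\kappa$ with

$$\tfrac12+\tfrac43a<\kappa<1-a,$$

so that $a<3/14$. Put

$$\rho=M^{-a},\qquad K=\lceil M^\kappa\rceil,\qquad K_0=\lceil M^{\kappa-a/3}\rceil,\qquad K'=\lfloor\rho M/\ln^5M\rfloor.$$

Let $Z\in\mathbb R^{M\times K}$ have independent columns, of which $K_0-1$ are standard Gaussian and the rest are sparse. The collection is

$$D=ZO,$$

where $O$ is an independent, uniformly random orthogonal matrix. This is the usual Bernoulli-Gaussian model, apart from a vanishing fraction of dense topics. In this section real arithmetic is treated as exact.

### 4.2. Hardness Analysis

ASSUMPTION 4.1 (PLANTED SPARSE VECTOR). *Let $Y\in\mathbb R^{2M\times K_0}$ be either standard Gaussian or of the form $Z_0O_0$. Here $Z_0$ has a sparse first column and standard Gaussian other columns, and $O_0$ is uniformly random orthogonal, all independent. Every randomized polynomial-time test has acceptance probabilities that differ by $o(1)$ in the two cases.*

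Our parameters satisfy $\rho K_0\ge M^{1/2+\Omega(1)}$. Mao and Wein [2025] show that a spectral method succeeds when $\rho K_0\ll\sqrt M$. They support hardness for $\rho K_0\gg\sqrt M$ by a lower bound against low-degree polynomials.

THEOREM 4.2. *Let $\lambda_1=\ln^4M$ and $\lambda_2=M$. The following hold for both RLSI and sparse coding.*

1. *With probability $1-o(1)$, $\mathrm{OPT}_K=O(\rho^{1/3}\ln^4M)\,\|D\|_F^2$.*
2. *Under Assumption 4.1, every polynomial-time algorithm that uses at most $K'$ topics returns, with probability $1-o(1)$, a model of cost at least $(1-o(1))\|D\|_F^2$.*

COROLLARY 4.3. *Under Assumption 4.1, for every $\varepsilon>0$, no polynomial-time algorithm for RLSI or sparse coding has ratio $K^{1/11-\varepsilon}$. There is also $c>0$ such that none has ratio $K^c$, even when it may use $\max\{K^{2-\varepsilon},M^{1-\varepsilon}\}$ topics.*

## 5. WORST-CASE COLLECTIONS

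### 5.1. Formulation

In *Gap-3SAT*, a formula has $n$ clauses, each on three distinct variables, and each variable occurs at most $B$ times. In a YES instance the formula is satisfiable. In a NO instance every assignment violates at least $\eta n$ clauses.

ASSUMPTION 5.1 (GAP-ETH). *For some constants $B,\eta,c>0$, Gap-3SAT cannot be solved in time $O(2^{cn})$.*

This hypothesis is due to Dinur [2016] and Manurangsi and Raghavendra [2017]. The bounded-occurrence form follows by a standard linear-size reduction [Papadimitriou and Yannakakis 1991].

The weaker Exponential Time Hypothesis (ETH) excludes time $2^{n/\ln^{C_0}n}$ for Gap-3SAT, for some constants $B,\eta,C_0$ [Impagliazzo et al. 2001; Dinur 2007]. Our reductions in this section are deterministic. For randomized algorithms, the hypotheses are read in their randomized forms.

### 5.2. Hardness Analysis

THEOREM 5.2. *Consider U$\ell_1$-V$\ell_2$, U$\ell_2$-V$\ell_1$, U$\ell_1$-V$\ell_1$, or sparse coding, on matrices of nonnegative integers. Under Gap-ETH, no polynomial-time algorithm has ratio $K^{o(1)}$. Under ETH, none has ratio $K^{1/(\ln\ln K)^C}$, for some constant $C$.*

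THEOREM 5.3. *Add $\mu\|U\|_F^2$ to Eq. (1), with $\mu$ part of the input. Both conclusions of Theorem 5.2 then hold even if the algorithm may use any number of topics.*

## 6. DISCUSSIONS

### 6.1. Relationship with LSI

The fourth strategy, U$\ell_2$-V$\ell_2$, is solved by a soft-thresholded SVD [Mazumder et al. 2010]. It is also the only strategy for which Wang et al. [2013] reported many unreadable topics.

An SVD also gives ratio $M^{1/3}$ for Eq. (1). After each pair $(u_k,v_k)$ is optimally rescaled, the penalty is a constant times $\sum_k(\|u_k\|_1|v_k|)^{2/3}$. Replacing $\|u_k\|_1$ by $|u_k|$ lowers it by a factor of at most $M^{1/3}$. The inequalities of Rotfel'd and Mirsky for singular values $s_i$ [Bhatia 1997] give

$$\sum_k(|u_k||v_k|)^{2/3}\ge\sum_i s_i(UV)^{2/3},\qquad \|D-UV\|_F^2\ge\sum_i\big(s_i(D)-s_i(UV)\big)^2.$$

The relaxed problem is therefore solved by shrinking the top $K$ singular values. Under Assumption 4.1, the best polynomial-time ratio for RLSI is thus $M^{\Theta(1)}$.

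### 6.2. Number of Topics

Some limit on the number of topics is necessary in Theorem 4.2. With one topic per term, take $U=tI$ and $V=D/t$, where $t=(MK)^{1/3}$. Since $M/K^2\le\rho$, this model meets the bound in part 1. As $a\to0$, the exponent of our limit $K'=M^{1-a-o(1)}$ is therefore the best possible on these collections.

We have not determined the complexity of Eq. (1) when the number of topics is unlimited and there is no ridge term on $U$.

### 6.3. Vocabulary Size

Wang et al. [2013] found that pruning the vocabulary hurts retrieval. Our result points to a computational role for vocabulary size as well. Sparse models are efficiently learnable from sufficiently many terms [Sun et al. 2017], but fitting them can remain hard with $K^{2-\varepsilon}$ terms. Our collections are synthetic, and we make no claim that natural text is this hard.

## 7. CONCLUSIONS

We have shown that, under established conjectures, the decomposable form of RLSI does not make its objective tractable, even approximately and even with many additional topics. Guarantees for large collections must therefore use further structure of the text. The exact approximation exponent and the unlimited case of Section 6.2 remain open.

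## APPENDIX

We treat the two kinds of collections in turn, proving the necessary lemmas first.

### Random collections

Call a row of $V$ *long* if its norm exceeds $\ln M$. Call $V$ *admissible* if it has at most $K'$ rows, all of norm at most $M$, and at most $2K/\ln^2M$ of them are long. Let $P$ be the orthogonal projection onto the complement of the span of the long rows. Then $|Pv_k|\le\ln M$ for every $k$.

Let $\mathcal E(V)$ be the set of indices $i$ of sparse columns of $Z$ such that $|(Pv_k)_i|>\sqrt\rho$ for some $k$. We call these indices *exposed*.

LEMMA A.1. *With probability $1-o(1)$, uniformly over all $U$ and all admissible $V$,*

$$\|Z-UV\|_F^2+\lambda_1\|U\|_1\ \ge\ \|Z\|_F^2-M|\mathcal E(V)|-o(MK).$$

PROOF. Let $\mathcal C_V=\{\phi:|\langle v_k,\phi\rangle|\le\lambda_1/2\text{ for all }k\}$. For every $\phi\in\mathcal C_V$ and all $y,u$,

$$|y-V^Tu|^2+\lambda_1\|u\|_1\ge2\langle\phi,y-V^Tu\rangle-|\phi|^2+\lambda_1\|u\|_1\ge|y|^2-|y-\phi|^2.$$

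Let $f_V(Z)$ be the Frobenius distance from $Z$ to the set of matrices whose rows lie in $\mathcal C_V$. It suffices to prove that $f_V(Z)^2\le M|\mathcal E(V)|+o(MK)$.

Replace each standard Gaussian variable used to generate $Z$ by zero if its absolute value exceeds $\ln M$. With probability $1-o(1)$ this changes nothing. The entries are now independent and symmetric, have variance at most one, and are bounded by $b=\ln M/\sqrt\rho$. Every row has norm at most $M$.

*Expectation.* Fix an admissible $V$. For a random row $y$, let $y'$ be $y$ with its exposed coordinates set to zero, and put $\phi=Py'$. Then $\langle v_k,\phi\rangle=\langle Pv_k,y'\rangle$ is a sum of independent centered terms. Each term is bounded by $\ln^2M$, and the total variance is at most $\ln^2M$. Since $\lambda_1=\ln^4M$, Bernstein's inequality and a union bound give $\phi\in\mathcal C_V$ with probability $1-M^{-\omega(1)}$. Moreover,

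$$\mathbb E|y-\phi|^2\le|\mathcal E(V)|+\operatorname{rank}(I-P).$$

On the exceptional event we use $0\in\mathcal C_V$ instead. Therefore

$$\mathbb Ef_V^2\le M\big(|\mathcal E(V)|+2K/\ln^2M+1\big). \tag{2}$$

*Uniformity.* The function $f_V$ is convex and 1-Lipschitz. Such a function of independent variables in $[-b,b]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(8b^2)}$ [Boucheron et al. 2013, Theorem 6.10]. For $t=\sqrt{MK/\ln M}$ this is $\exp(-\rho MK/(8\ln^3M))$.

Consider the $K'\times K$ matrices whose entries are multiples of $M^{-5}$ in $[-M,M]$. Their number is $\exp(O(\rho MK/\ln^4M))$. Thus, with probability $1-o(1)$, all of them satisfy $f_V\le\mathbb Ef_V+t$.

Pad an admissible $V$ with zero rows and round it to such a matrix $\tilde V$. Each row moves by at most $M^{-4}$. The point $\phi\in\mathcal C_V$ nearest to a row $y$ has $|\phi|\le|y|\le M$, so $(1-M^{-3})\phi\in\mathcal C_{\tilde V}$. The same holds with $V$ and $\tilde V$ exchanged. Hence $|f_V-f_{\tilde V}|\le1$, and $f_V\le\mathbb Ef_V+t+2$ for all admissible $V$. Together with Eq. (2), this proves the lemma. □

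LEMMA A.2. *Suppose a polynomial-time algorithm returns an admissible $V$ on input $D=ZO$. Then some polynomial-time test accepts a Gaussian $Y$ with probability $o(1)$, and accepts a planted $Y$ with probability at least $\mathbb E|\mathcal E(VO^T)|/K-o(1)$.*

PROOF. Split $Y$ into halves $Y_1,Y_2$ of $M$ rows each. Draw a matrix $Z_1$ of $K-K_0$ new sparse columns and a uniformly random orthogonal matrix $O_1$. Run the algorithm on $[Y_1,Z_1]O_1$, and reject if its output is not admissible.

For each $k$, take the first $K_0$ coordinates of $O_1Pv_k$. If this vector is nonzero, normalize it to a unit vector $w_k$. Accept if, for some $k$,

$$\frac1M\sum_{y\text{ row of }Y_2}\langle w_k,y\rangle^4>3+M^{-1/4}. \tag{3}$$

If $Y$ is Gaussian, then $Y_2$ is independent of the $w_k$. The left side of Eq. (3) has mean $3$ and eighth central moment $O(M^{-4})$. Markov's inequality and a union bound over at most $M$ candidates give acceptance probability $O(1/M)$.

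If $Y$ is planted, the input is $ZO$ with $O=\operatorname{diag}(O_0,I)O_1$. This $O$ is uniform and independent of $Z$, so the input has the distribution of Section 4.1. Permuting the sparse columns of $Z$ together with the corresponding rows of $O$ preserves both their joint law and their product. All sparse indices are therefore exposed with the same probability. In particular, the first index is exposed with probability at least $\mathbb E|\mathcal E(VO^T)|/K$.

Let $w$ be the first row of $O_0$. On that event, some candidate has $\alpha=|\langle w_k,w\rangle|\ge\sqrt\rho/\ln M$. Condition on $O_0$ and on everything used to construct the candidates. The rows of $Y_2$ are still independent, and

$$\mathbb E\langle w_k,y\rangle^4=3+3\alpha^4(1/\rho-1),\qquad \mathbb E\langle w_k,y\rangle^8=O(1+\alpha^8/\rho^3).$$

The excess over $3$ is at least $\alpha^4/\rho\ge\rho/\ln^4M\ge2M^{-1/4}$, because $a<1/4$. By Chebyshev's inequality, Eq. (3) fails for this candidate with probability $O(M^{-1/2}+1/(\rho M))=o(1)$. □

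PROOF OF THEOREM 4.2. By Chebyshev's inequality, three facts hold with probability $1-o(1)$. We have $\|D\|_F^2=(1+o(1))MK$. The sparse columns of $Z$ have total $\ell_1$ norm at most $MK\sqrt\rho$. The Gaussian columns have total squared norm at most $2MK_0$.

Let $U$ consist of the sparse columns multiplied by $\rho^{-1/6}$, and let $V$ consist of the corresponding rows of $O$ multiplied by $\rho^{1/6}$. This model is also feasible for sparse coding. Its cost is at most $2MK_0+(\lambda_1+1)MK\rho^{1/3}$, which proves part 1.

For part 2, every feasible sparse coding output is admissible. For RLSI, replace the output by the empty model whenever $\|V\|_F^2>2K$. With probability $1-o(1)$ this does not increase the cost, and it makes the output admissible. Lemma A.2 and Assumption 4.1 give $\mathbb E|\mathcal E(VO^T)|=o(K)$. Markov's inequality and Lemma A.1, applied to $VO^T$, finish the proof. □

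PROOF OF COROLLARY 4.3. The gap in Theorem 4.2 is at least $K^{a/(3\kappa)-o(1)}$. Letting $(a,\kappa)$ approach $(3/14,11/14)$ gives the first claim. Taking $a$ small and $\kappa=1/2+2a$ gives the second. □

### Worst-case collections

Take a Gap-3SAT formula, with truth values $\pm1$ and $\eta$ rational. Let $m$ be a sufficiently large power of $4$, and assume $n\ge m^{122}$. Implicit constants may depend on $B$ and $\eta$.

Color the variables greedily with $2B+1$ colors so that variables in a common clause get different colors. Split the color classes into groups of size at most $m$, and add empty groups until there are $J=\lceil4n/m\rceil$. Put $d=4m$ and $K=d^J$, and view $\mathbb R^K$ as $(\mathbb R^d)^{\otimes J}$, with one factor per group. The coordinates of a factor are the pairs $(j,c)$, where $j\in\mathbb F_2^{\log_2m}$ indexes its variables and $c\in\mathbb F_2^2$.

A vector $f\in\mathbb R^d$ is *flat* if all its entries are $\pm d^{-1/2}$. It assigns to variable $j$ the sign of $\prod_cf(j,c)$. Every assignment $w$ of a group is encoded by a whole orthonormal basis of flat vectors: take the Walsh basis and multiply coordinate $(j,11)$ by $w_j$. In a YES instance, fix a satisfying assignment and call the tensor product of these bases the *planted basis*.

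For distinct coordinates $z,z'$, let $E_{zz'}=e_ze_{z'}^T+e_{z'}e_z^T$. For $s=\pm1$, let

$$\Omega_j^s=E_{(j,00),(j,01)}+sE_{(j,10),(j,11)}.$$

For flat $f$, the value $|f^T\Omega_j^sf|$ is $1/m$ if $f$ assigns $s$ to $j$, and is $0$ otherwise.

Let $W=\lceil3136m^7/\eta\rceil$. Each clause $e$ has $R=3W\binom d2+7$ *tests*:

- $W$ copies of every $E_{zz'}$ on each of its three factors;
- the product $\Omega_{j_1}^{s_1}\otimes\Omega_{j_2}^{s_2}\otimes\Omega_{j_3}^{s_3}$ for each of its seven satisfying assignments.

Tests act as the identity on all other factors. Each test $A$ is symmetric and has at most one nonzero entry, $\pm1$, in each row. Thus $A^3=A$. For a unit vector $t$, let $Q_e(t)$ be the average of $(t^TAt)^2$ over the tests of $e$. Put

$$q=\frac{6W(1-1/d)+m^{-6}}R,\qquad \gamma=\frac{\eta}{2Rm^6}=\Theta(m^{-15}).$$

Note that $2\gamma\le q\le1$.

LEMMA A.3. *If $t$ is the tensor product of three flat vectors satisfying $e$ with a unit vector on the other factors, then $Q_e(t)=q$. In a NO instance, $\frac1n\sum_eQ_e(t)\le q-\gamma$ for every unit vector $t$.*

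PROOF. Let $\Gamma$ be the partial trace of $tt^T$ onto factor $i$, and put

$$\Delta_i=1-\operatorname{tr}\Gamma^2+\sum_z(\Gamma_{zz}-1/d)^2.$$

On this factor, $\sum_{z<z'}(t^TE_{zz'}t)^2=2(1-1/d-\Delta_i)$. A flat tensor factor has $\Delta_i=0$, which gives the first claim.

For the second claim, let $v$ be a top unit eigenvector of $\Gamma$. Its eigenvalue is at least $\operatorname{tr}\Gamma^2\ge1-\Delta_i$, so $\|vv^T-\Gamma\|_F^2\le1-\operatorname{tr}\Gamma^2$. It follows that $\sum_z(v_z^2-1/d)^2\le2\Delta_i$. A flat vector $f_i$ with the signs of $v$ therefore satisfies $|v-f_i|^2\le2d\Delta_i$. If $P_i$ projects factor $i$ onto $f_i$, then

$$|t-P_it|\le\sqrt{\Delta_i}+\sqrt{2d\Delta_i}\le2\sqrt{d\Delta_i}.$$

Let $P_e$ be the product of the three commuting projections of $e$, and let $\Delta_e$ be the sum of their $\Delta_i$. Then $|t-P_et|^2\le4d\Delta_e$. Let $t'$ be a unit vector in the range of $P_e$ that is closest to $t$. The nuclear norm of $tt^T-t't'^T$ is $2|t-P_et|$, so each $(t^TAt)^2$ exceeds $(t'^TAt')^2$ by at most $8\sqrt{d\Delta_e}$. Applying this to the seven product tests gives

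$$RQ_e(t)\le6W(1-1/d)+m^{-6}\mathbf 1[(f_i)\text{ satisfies }e]+56\sqrt{d\Delta_e}-2W\Delta_e.$$

The last two terms sum to at most $392d/W\le\eta/(2m^6)$. The vectors $f_i$ define one assignment, which violates at least $\eta n$ clauses. Averaging over $e$ proves the claim. □

We now amplify this gap. Put

$$r=\lceil400/\gamma\rceil,\quad \alpha_1=\frac{r^2-1}{r^2+1},\quad \alpha_2=\frac{2r}{r^2+1},\quad \epsilon=2\alpha_1\alpha_2,\quad T=\Big\lfloor\frac{\epsilon^4n}{3Bm}\Big\rfloor,\quad \ell=\epsilon^2T.$$

Then $\epsilon\le\gamma/100$, $\epsilon=\Theta(\gamma)$, and $T=\Theta(n/m^{61})$. Each test and its negative are *signed tests*, and there are $L=2Rn$ of them, counting copies. For a signed test $A$, the rational matrix

$$S_A=I+(\alpha_1-1)A^2+\alpha_2A$$

satisfies $S_A^2=I+\epsilon A$. A *packing* $\Pi$ is a set of $T$ signed tests whose clauses use pairwise disjoint groups. Let $S_\Pi=\prod_{A\in\Pi}S_A$. The number of packings is at most $\binom LT=e^{O(T\ln m)}\le K$.

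Let $\mathcal H$ be the list of $K^4$ sign vectors $((-1)^{\operatorname{Tr}p(z)})_{z\in\mathbb F_K}$, where $p$ ranges over the polynomials of degree at most three. The list is closed under negation, and its coordinates are four-wise independent. Hence $\langle h,u\rangle+u_0$ has second moment $1$ and fourth moment at most $3$ for every unit vector $(u,u_0)$. By Hölder's inequality,

$$\mathbb E_h|\langle h,u\rangle+u_0|\ge1/\sqrt3,\qquad \tfrac13\le\mathbb E_h|\langle h,u\rangle+u_0|^p\le3\quad(1\le p\le4). \tag{4}$$

Let $X$ have one row $h^TS_\Pi$ for every $h\in\mathcal H$ and every packing $\Pi$. It has $M\le K^5$ rows, closed under negation, and can be built in time $K^{O(1)}$. Averaging over $h$ and the signs of the tests gives $X^TX=MI$. Its entries have absolute value at most $c=2^T$ and a common denominator $(r^2+1)^T\le K$. Define

$$G=e^{\gamma^2\ell/200},\qquad \sigma=Me^{-q\ell/8+\gamma^2\ell/1000},\qquad \tau=e^{(q-\gamma/2)\ell/4}.$$

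We have $\ln G=\Theta(n/m^{121})$ and $\ln K=\Theta(n\ln m/m)$. Thus $G$ is large, and

$$G\ge K^{1/m^{121}},\qquad \sigma\le M,\qquad cM/\sigma\le\sqrt K,\qquad \tau\le\sqrt K. \tag{5}$$

LEMMA A.4. *Write $x=Xt$. In a YES instance, every planted basis vector $t$ satisfies*

$$\|x\|_1\le\sigma,\qquad \sum_{i:\,|x_i|\le\tau}x_i^2\le M/G.$$

*In a NO instance, every unit vector $t$ satisfies*

$$\|x\|_1\ge G\sigma,\qquad \sum_{i:\,|x_i|>\tau/G}x_i^2\le M/G.$$

PROOF. Fix $p\in[1,4]$ and put $k_p=p(p-2)/8$. For a unit vector $u$, Taylor's theorem gives

$$\tfrac12\big(|S_Au|^p+|S_{-A}u|^p\big)=1+k_p\epsilon^2(u^TAu)^2\pm\epsilon^4/2,$$

where $\pm$ denotes an error of at most the indicated size.

Build an ordered packing one test at a time. Call a clause *free* if it shares no group with the clauses already chosen. At most $3TBm\le\epsilon^4n$ clauses fail to be free. Consequently

$$\frac1L\sum_{A\text{ free}}|S_Au|^p=\exp\big(k_p\epsilon^2Q'\pm2.6\,\epsilon^4\big),\qquad Q'=\frac1n\sum_{e\text{ free}}Q_e(u).$$

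Take $u$ to be the normalized image of $t$ under the matrices $S_A$ already chosen. In a NO instance, Lemma A.3 gives $0\le Q'\le q-\gamma$. For a planted $t$, the factors of every free clause are untouched, so $q-\epsilon^4\le Q'\le q$.

Apply this estimate $T$ times. The number of ordered packings is $L^Te^{\pm2\epsilon^4T}$, and every packing occurs in $T!$ orders. By Eq. (4), averaging over $h$ contributes a factor between $1/3$ and $3$, and $\ln3\le\epsilon^4T$. The total error in the exponent is at most $6\epsilon^4T\le\gamma^2\ell/1000$. Hence

$$\|x\|_p^p/M=\exp\big(k_p\ell\bar Q\pm\gamma^2\ell/1000\big), \tag{6}$$

where $\bar Q=q$ in the planted case and $0\le\bar Q\le q-\gamma$ in the NO case. Taking $p=1$ proves both claims about $\|x\|_1$.

Put $\beta=\gamma/4$. In the planted case, Eq. (6) gives

$$\frac1M\sum_{|x_i|\le\tau}x_i^2\le\frac{\tau^\beta\|x\|_{2-\beta}^{2-\beta}}M\le e^{\gamma^2\ell(-1/32+1/128+1/1000)}\le\frac1G.$$

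In the NO case, let $\tau'=\tau e^{-\gamma\ell/16}\le\tau/G$. Then

$$\frac1M\sum_{|x_i|>\tau'}x_i^2\le\frac{\|x\|_{2+\beta}^{2+\beta}}{M\tau'^\beta}\le e^{\gamma^2\ell(-1/64+1/128+1/1000)}\le\frac1G.\qquad\square$$

PROOF OF THEOREM 5.2. The strategy U$\ell_2$-V$\ell_1$ follows from U$\ell_1$-V$\ell_2$ by transposition. For sparse coding we use the equivalent constraint $|v_k|\le\sqrt N$.

For U$\ell_1$-V$\ell_1$, let $H$ have the vectors of $\mathcal H$ as columns, and let $c'=cK$. In the other cases, let $H=\sqrt K[I,-I]$ and $c'=c\sqrt K$. Let $N$ be the number of columns of $H$, and put

$$\tilde X=[X,\ c'\mathbf1],\qquad \tilde H=\begin{bmatrix}H\\ \mathbf1^T\end{bmatrix},\qquad D=\tilde X\tilde H.$$

Then $\tilde H\tilde H^T=NI$, and $D$ is nonnegative. Allow $K+1$ topics, and set

$$\zeta=\frac\sigma{10}\sqrt{N/M},\qquad \lambda=\frac{\zeta^2}{KG},\qquad \lambda_1=\lambda/\sigma,\qquad \lambda_2=\lambda/N.$$

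*YES instance.* Use the topics $(Xt,H^Tt)$ for the planted basis vectors $t$. Add one constant topic for $c'\mathbf1\mathbf1^T$, scaled so that $u=c\sqrt K\mathbf1$. The fit is exact. By Lemma A.4 and Eq. (5), the cost is at most $4K\lambda$.

*NO instance.* Let $E=D-UV$. If $\|E\|_F>\zeta$, the cost exceeds $KG\lambda$. Otherwise put $V'=V\tilde H^T/N$ and $E'=E\tilde H^T/N$. Then

$$UV'=\tilde X-E',\qquad \|E'\|_F\le\sigma/(10\sqrt M).$$

The columns of $\tilde X$ are orthogonal and have norm at least $\sqrt M$. So all singular values of $\tilde X-E'$ are at least $\sqrt M/2$, and the square matrix $V'$ is invertible.

The rows of $X$ come in opposite pairs, and Lemma A.4 implies $G\sigma\le M$. Hence

$$\|\tilde X(t,t_0)\|_1\ge\max\{\|Xt\|_1,\ c'M|t_0|\}\ge G\sigma\,|(t,t_0)|/\sqrt2.$$

Let $t_k$ be column $k$ of $V'^{-1}$. Then $u_k=(\tilde X-E')t_k$ and $|t_k||v_k'|\ge1$. It follows that $\|u_k\|_1|v_k'|\ge G\sigma/2$. We also have $|v_k|\ge\sqrt N|v_k'|$.

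For U$\ell_1$-V$\ell_1$ we use, in addition, the identity

$$V-V'\tilde H=-V'(\tilde X-E')^{+}(E-E'\tilde H),$$

where $+$ denotes the pseudoinverse. Row $k$ of the right side has norm at most $2\zeta|v_k'|/\sqrt M\le\sqrt N|v_k'|/5$. With Eq. (4), this gives $\|v_k\|_1\ge N|v_k'|/3$.

Put $x_k=\|u_k\|_1/\sigma$. Put $y_k=\|v_k\|_1/N$ for U$\ell_1$-V$\ell_1$, and $y_k=|v_k|/\sqrt N$ otherwise. In every case $x_ky_k\ge G/6$. The penalty of topic $k$ is $\lambda(x_k+y_k)$, or $\lambda(x_k+y_k^2)$, or $\lambda x_k$ with $y_k\le1$. Each is at least $\lambda\sqrt{G/6}$. The total cost is thus at least $K\lambda\sqrt{G/6}$.

*Conclusion.* The gap is $\Omega(\sqrt G)$. Rounding the weights to powers of two changes it by a constant factor. Clearing the denominator of $D$ and rescaling the weights does not change it.

A polynomial-time algorithm with a smaller ratio would solve Gap-3SAT in time $K^{O(1)}=2^{O(n\ln m/m)}$. A large constant $m$ contradicts Gap-ETH, and by Eq. (5) the gap is then a fixed positive power of $K$. Taking $m=\Theta(\ln^{C_0+1}n)$ contradicts ETH. In that case $\ln\ln K=\Theta(\ln n)$, so the gap exceeds $K^{1/(\ln\ln K)^C}$ for a constant $C$. □

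PROOF OF THEOREM 5.3. Use the same $D$, with $H=\sqrt K[I,-I]$ and benchmark $K+1$ topics. Let $g=G^{1/4}$, and set

$$\lambda_1=N\tau/g,\qquad \lambda_2=M/g,\qquad \mu=N/g^2.$$

In a YES instance, use the topics $(Xt,H^Tt)$ after deleting the entries of $Xt$ of absolute value at most $\tau$. Add the topic $(\sqrt K\mathbf1,c\mathbf1)$. By Lemma A.4 and Eq. (5),

$$\|D-UV\|_F^2\le KMN/G,\quad \|U\|_1\le2KM/\tau,\quad \|V\|_F^2\le2KN,\quad \|U\|_F^2\le2KM.$$

The cost is at most $5KMN/g$.

In a NO instance, suppose a model with any number of topics has cost at most $KMN/16$. Put $V'=VH^T/N$. Then

$$\|X-UV'\|_F\le\sqrt{KM}/4,\quad \|U\|_1\le gKM/\tau,\quad \|U\|_F^2\le g^2KM,\quad \|V'\|_F^2\le gK/16.$$

At most $K/16$ rows of $V'$ have norm above $\sqrt g$. Let $P$ project onto their orthogonal complement. Then

$$\langle XP,UV'\rangle\ge\tfrac{15}{16}KM-\tfrac14KM.$$

On the other hand, Lemma A.4 splits $XPv_k'$ into a vector with entries at most $|Pv_k'|\tau/G$ in absolute value and a vector of norm at most $|Pv_k'|\sqrt{M/G}$. Hence

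$$\langle XP,UV'\rangle=\sum_k\langle u_k,XPv_k'\rangle\le\frac{\sqrt g\,\tau}G\|U\|_1+\sqrt{\frac MG}\,\|U\|_F\|V'\|_F\le2KMG^{-1/8}.$$

This is a contradiction for large $G$. The gap is therefore at least $g/80$, and the choices of $m$ in the previous proof give both conclusions. □
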